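\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{latexsym}
\usepackage{amssymb}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill$\Box$ \medskip}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CoM}{\mathrm{CoM}}
\newcommand{\MS}{\textrm{\upshape MAL-SOC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}

\title{The Effect of Malice under Random Routing:\\ A Logarithmic Law for Single-Commodity Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A malicious player MAL routes an $\alpha$ fraction of the flow in a single-commodity network, and a player SOC then routes the rest so as to minimize her own cost. Chakrabarty, Karande and Sangwan showed that on linear parallel links MAL is no more harmful than selfish traffic, and observed that this fails badly in networks. We ask how much of their guarantee can be restored by an operator who cannot tell the two players apart. The operator hands out routes at random, and each malicious agent may draw $q$ routes on average before settling on one.

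For every network and all continuous non-decreasing latencies, we show that under memoryless hop-by-hop routing a unit of malice is worth at most $1+\ln q$ units of selfish flow, provided SOC has $(1+\alpha\ln q)/(1-\alpha)$ draws. In the worst case, no distribution over routes improves this rate by more than a constant factor.

For latencies of degree $d$ we bound the cost of malice by $O_d(1+\alpha^d\log^{d-1}q)$ when SOC has two draws. If $\alpha\le 1/2$ and SOC has a bounded number of draws, the dependence on $q$ is optimal up to a power of $\log\log q$. When both players have unlimited draws, a fixed list of routes achieves the rate $2$ in every planar network. The constant $2$ is best possible, and without planarity no constant suffices.
\end{abstract}

\section{Introduction}
In a Denial of Service attack, a small amount of well-placed traffic can do the damage of a much larger amount of ordinary traffic. Chakrabarty, Karande and Sangwan \cite{CKS} studied this effect through the following game. One unit of flow is to be sent from a source $s$ to a sink $t$, and each link $e$ has a continuous non-decreasing latency $l_e:[0,\infty)\to[0,\infty)$. A player MAL sends a flow $x$ of value $\alpha\in(0,1)$, and a player SOC sends a flow $y$ of value $1-\alpha$. SOC minimizes, and MAL maximizes,
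$$C(x,y)=\sum_e y_e\,l_e(x_e+y_e).$$
For parallel links with linear latencies they proved that MAL can do no better than to imitate selfish agents, and that he raises SOC's cost per unit of flow to at most $1+\alpha/2$ times the optimum. Their paper ends with a warning. If one adds a single route that runs through all the links, the damage grows with the number of links.

Later work has confirmed that the topology of a network governs how much harm can be done in it (see Section \ref{sec:related}). We take up the question that this leaves to whoever runs the network. {\em Can one offer routes, on the same terms to everybody, so that an arbitrary network resists malice almost as well as parallel links?}

We let the operator announce a {\em scheme}, which is a probability distribution $\mu$ on $s$-$t$ routes. An agent who asks for a route receives an independent sample from $\mu$, as happens when routers hash a connection identifier. An agent who dislikes his route can change his identifier and draw again. A route belongs to the infinitesimal agent who drew it and cannot be passed on. We say that a flow $x$ of value $|x|$ {\em needs at most $q$ draws} if
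\begin{equation}\label{eq:draws}
x(P)\ \le\ q\,|x|\,\mu(P)\qquad\mbox{for every route }P.
\end{equation}
Agents who draw $q$ times in expectation see $P$ with probability at most $q\mu(P)$, so their flow satisfies \eqref{eq:draws}. Conversely, they can produce any such flow by rejection sampling. For $q=\infty$ we only require $x$ to use routes of positive probability. Then nothing matters except the set of these routes, which we call a {\em menu}. The game of \cite{CKS} is the case in which the menu contains every route.

We give MAL $q\ge1$ draws and SOC $r\ge1$ draws, and think of $q$ as huge and $r$ as small. MAL moves first, so the cost to SOC is
$$\MS\ =\ \max_x\ \min_y\ C(x,y).$$
We measure this in two ways. Let $L(\beta)$ be the latency at equilibrium of $\beta$ units of selfish flow, and let $\OPT$ be the least total cost of one unit of flow, both in the unrestricted network. A scheme {\em achieves the rate $\rho$} if
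$$\MS\ \le\ (1-\alpha)\,L(1-\alpha+\rho\alpha).$$
That is, SOC is at least as well off as if everybody were selfish and each unit of malice were replaced by $\rho$ units of selfish flow. In these terms, Lemma 3.1 of \cite{CKS} says that parallel links have the rate $1$. The second measure is the {\em Cost of Malice} of \cite{CKS}, which is $\CoM=\MS/((1-\alpha)\OPT)$.\\

\textbf{Remark}: For linear latencies the order of play is irrelevant by the minimax theorem, since $C$ is linear in $x$ and convex in $y$. For steeper latencies SOC has to be allowed to react. If she commits first on $m$ parallel links of latency $z^2$, an unrestricted MAL joins her busiest link and she pays at least $(1-\alpha)\alpha^2/m$, although $\OPT=1/m^2$.\\

Our main result is that the best rate that can be guaranteed in all networks is $\Theta(\log q)$. For every network and all latencies there is a scheme with
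$$\MS\ \le\ (1-\alpha)\,L(1+\alpha\ln q),$$
provided $r\ge(1+\alpha\ln q)/(1-\alpha)$ (Theorem \ref{thm:main}). This is the rate $1+\ln q$, whatever the size and shape of the network. The scheme is the simplest one available: every vertex forwards at random in the proportions of a Nash flow. Conversely, there are networks and values of $\alpha$ for which no scheme achieves a rate below $1+\frac12\lfloor\log_4q\rfloor$, however many draws SOC has (Theorem \ref{thm:butterfly}).

One might have expected the rate to be linear in $q$, since MAL can multiply his share of a link by $q$. In general congestion games it is indeed linear (Section \ref{sec:general}). In a network, a memoryless walk has to be lucky again for each additional unit of damage that it does, so the price of damage is exponential.

Our next result concerns latencies of degree $d$. Forwarding in the proportions of an optimal flow gives $\CoM=O_d(1+\alpha^d\log^{d-1}q)$ with $r=2$ (Theorem \ref{thm:upper}). For $d>1$, $\alpha\le1/2$ and any fixed $r$, there are networks in which every scheme has $\CoM=\Omega(\alpha^d(\log q/\log\log q)^{d-1})$ (Theorem \ref{thm:lower}).

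Finally we consider $q=r=\infty$, where the operator can only forbid routes. Every planar network with $m$ links has a menu of at most $m$ routes that achieves the rate $2$, and this constant is optimal (Theorem \ref{thm:planar}). Without planarity, the best menu can have rate $\Omega(\log m)$. The cruder remedy of closing links keeps the cost of malice bounded for linear latencies, but for no degree $d>1$ (Theorem \ref{thm:close}).

\subsection{Related Work}\label{sec:related}
Karakostas and Viglas \cite{KV} and Babaioff, Kleinberg and Papadimitriou \cite{BKP} study a malicious player among selfish agents, and the latter give networks in which a little malice has a large effect. The closest general bound that we know is due to Meir and Parkes \cite{MP}. They show that selfish agents who share one unit of demand with agents of arbitrary types face latency at most $L(k)$, and that this is tight. Here $k$ is the largest number of links lying both on one route and in one minimal cut, and it can be linear in the number of vertices \cite{DM}. Fu and Modiano \cite{FM} study the complexity of finding the most damaging flow against a given set of user paths. These works take the available routes as given, whereas we design them. The corresponding design question for selfish users, by closing links, was studied by Roughgarden \cite{R}.

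Comparing with a larger demand goes back to the bicriteria bound of Roughgarden and Tardos \cite{RT}. Density bounds such as \eqref{eq:draws} are familiar from smoothed analysis \cite{HRS}. Our upper bounds borrow several classical tools. The weights in Section \ref{sec:main} come from the last-exit decomposition of a Markov chain, and Lemma \ref{lem:tail} is a sharp discrete form of Khas'minskii's lemma \cite{Kh}. Lemma \ref{lem:arcs} is the description of a planar flow by face potentials \cite{BSST,H}, and the proof of Theorem \ref{thm:planar} adapts the rising sun argument of F.~Riesz.

\subsection{Notational Preliminaries}\label{sec:prelim}
A network is a finite directed graph with $m$ links, and a route is a simple $s$-$t$ path. A flow $x$ puts an amount $x(P)\ge0$ on each route, and $x_e=\sum_{P\ni e}x(P)$. Its {\em support} consists of the links with $x_e>0$, and $x$ is {\em acyclic} if its support is. We write $z_+=\max(z,0)$.

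We recall some standard facts (see \cite{RT}). The Nash flows of value $\beta$ are the minimizers of $\Phi(g)=\sum_e\int_0^{g_e}l_e$. They all have the same latency $L(\beta)$, and by cancelling cycles we may pick an acyclic one, which we call $F_N(\beta)$. Each link of its support lies on a shortest path. Hence {\em every} route inside the support has latency $L(\beta)$.

For real $d\ge1$, a latency has {\em degree $d$} if it is a finite non-negative combination of powers $z^j$ with $0\le j\le d$. Such a latency satisfies $l(\kappa z)\le\kappa^dl(z)$ for $\kappa\ge1$, and its marginal latency $l^*(z)=(zl(z))'$ lies between $l(z)$ and $(d+1)l(z)$. The optimal flows are the Nash flows for the marginal latencies. We write $F_S(1)$ for an acyclic optimal flow of value $1$, and assume $\OPT>0$ whenever we speak of $\CoM$.

To bound rates from below we use {\em capacities} $c_e$, by which we mean the latencies $l_e(z)=(z-c_e)_+$. Then $C(x,y)=0$ if and only if $y_e\le(c_e-x_e)_+$ for all $e$. Suppose that the capacities admit a flow of value $F$, and that MAL can play $u$ units so that every such $y$ has value at most $F-\rho_0u$. For $0\le\rho<\rho_0$, give SOC $F-\rho u$ units, and rescale flows and capacities so that the two players have one unit in total. Then $L(1-\alpha+\rho\alpha)=0<\MS$, so the rate $\rho$ is not achieved.

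\section{Malice versus Selfishness in Arbitrary Networks}\label{sec:main}
Let $f$ be an acyclic flow of value $1$. Consider the walk that leaves each vertex by a link $e$ chosen with probability proportional to $f_e$. Started at $s$, it ends at $t$, and by induction in topological order it uses each link $e$ with probability $f_e$. We call its distribution $\mu_f$ the {\em memoryless scheme} of $f$.

Fix a set $B$ of links in the support of $f$. Let $h(v)$ be the probability that the walk started at $v$ uses a link of $B$. For $e=(u,v)\in B$ put
$$w_e=1-h(v).$$
This is the probability that a walk which has just used $e$ never returns to $B$. The following lemma says that, with these weights, MAL cannot put much flow on any set $B$.

\begin{Lem}\label{lem:tail}
We have $\sum_{e\in B}w_ef_e=h(s)$. If $x$ has value $\alpha$ and needs at most $q<\infty$ draws from $\mu_f$, then
$$\sum_{e\in B}w_ex_e\ \le\ \alpha(1+\ln q).$$
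\end{Lem}

\begin{proof}
For a path $P$ let $W(P)=\sum_{e\in P\cap B}w_e$, and let $\E_u$ denote expectation for the walk started at $u$. We claim that
\begin{equation}\label{eq:tail}
\E_uW=h(u)\qquad\mbox{and}\qquad\E_u(W-z)_+\le h(u)\exp(-z)\quad\mbox{for all }z\ge0.
\end{equation}
This is trivial at $u=t$, and we proceed in reverse topological order. Condition on the first link $e=(u,v)$. It suffices to prove \eqref{eq:tail} with $h(u)$ replaced by the conditional probability of using $B$. If $e\notin B$, this is the induction hypothesis at $v$.

If $e\in B$, the conditional probability is $1$, and $W=w_e+W'$, where $W'$ is the weight of the walk from $v$. The conditional mean of $W$ is $w_e+h(v)=1$. For $z\le w_e$ we have $W\ge z$, so $\E(W-z)_+=1-z\le\exp(-z)$. For $z>w_e$ the induction hypothesis gives
$$\E(W-z)_+\ \le\ h(v)\exp(w_e-z)\ =\ (1-w_e)\exp(w_e)\exp(-z)\ \le\ \exp(-z).$$
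This proves \eqref{eq:tail}.

The first assertion of the lemma is the identity $\E_sW=h(s)$. For the second, use $W\le z+(W-z)_+$ and \eqref{eq:draws} to get
$$\sum_{e\in B}w_ex_e\ =\ \sum_Px(P)W(P)\ \le\ \alpha z+q\alpha\,\E_s(W-z)_+\ \le\ \alpha\big(z+q\exp(-z)\big),$$
and take $z=\ln q$.
\end{proof}

The same weights measure the amount of flow that SOC loses by giving way to MAL.

\begin{Lem}\label{lem:thin}
Let $x$ be as in Lemma \ref{lem:tail}, and let $\tau=1+\alpha\ln q$. There is a flow $y\le\tau\mu_f$ of value $1-\alpha$ such that
$$y_e>0\ \ \Rightarrow\ \ x_e+y_e\le\tau f_e.$$
\end{Lem}

\begin{proof}
Put $c_e=(\tau f_e-x_e)_+$. We let each link {\em mark} the walk with some probability, using an independent coin. Marks are permanent and do not affect how the walk moves. The probabilities are fixed link by link, in topological order of the tails. When we reach $e$, the number
$$a_e=\tau\Pr[\mbox{the walk enters $e$ unmarked}]$$
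is already determined. If $a_e\le c_e$, then $e$ never marks. Otherwise $e$ marks with probability $1-c_e/a_e$. Let $B$ be the set of links of the second kind, and put
$$y'(P)=\tau\Pr[\mbox{the walk is $P$ and is never marked}].$$
By construction $y'\le\tau\mu_f$, and $y'_e\le c_e$ for every $e$.

For $e\in B$ we have
$$\tau\Pr[\mbox{the walk uses $e$ and leaves it marked}]\ =\ \tau f_e-c_e\ \le\ x_e.$$
A walk ends up marked exactly when it has a last link in $B$ and leaves that link marked. Given the history of the walk and its coins up to $e\in B$, the probability that $e$ is its last link in $B$ is $w_e$. Therefore, by Lemma \ref{lem:tail},
$$\tau-|y'|\ =\ \sum_{e\in B}w_e(\tau f_e-c_e)\ \le\ \sum_{e\in B}w_ex_e\ \le\ \alpha(1+\ln q).$$
So $|y'|\ge1-\alpha$, and we obtain $y$ by scaling $y'$ down.
\end{proof}

\begin{Thm}\label{thm:main}
Take any single-commodity network with continuous non-decreasing latencies. Let $1\le q<\infty$, $\tau=1+\alpha\ln q$ and $r\ge\tau/(1-\alpha)$. Under the memoryless scheme of $f=F_N(\tau)/\tau$,
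$$\MS\ \le\ (1-\alpha)\,L(1+\alpha\ln q).$$
That is, the scheme achieves the rate $1+\ln q$.
\end{Thm}

\begin{proof}
SOC answers $x$ with the flow $y$ of Lemma \ref{lem:thin}, which needs at most $\tau/(1-\alpha)$ draws. Each of her routes lies in the support of $F_N(\tau)$, and none of its links carries more than it does in $F_N(\tau)$. So each of her routes has latency at most $L(\tau)$.
\end{proof}

\noindent
{\bf Remark:} For this scheme the rate $1+\ln q$ is exact, even if $r=\infty$. Take vertices $a_i,b_i$ for $1\le i\le n$, and an integer $k\ge2$. Give $(a_i,b_i)$ capacity $k$ and $(b_i,a_{i+1})$ capacity $k-1$. Give $(s,a_i)$ and $(b_i,t)$ capacity $1$, except that $(s,a_1)$ and $(b_n,t)$ get capacity $k$. The capacities are the link loads of every Nash flow of value $F=n+k-1$. At $b_i$, for $i<n$, the walk exits to $t$ with probability $1/k$.

Let $j=\lfloor(k-1)\ln q\rfloor$. MAL follows the walk, except that he declines his first $j$ optional exits. This needs at most $(1-1/k)^{-j}\le q$ draws. If he has $u$ units, his load on $(a_i,b_i)$ is at least
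$$\frac uF\sum_{\delta=0}^{i-1}\min\big\{1,(1-1/k)^{\delta-j}\big\},$$
and the sum tends to $j+k$ as $i$ grows. Given $0<\rho_0<\rho_1<1+\ln q$, choose $k$ with $j+k>\rho_1k$, and let $u=F/\rho_1$. Then MAL saturates $(a_i,b_i)$ for all $i>i_0$, where $i_0$ does not depend on $n$. This leaves SOC room for at most $k+i_0$ units, which is less than $F-\rho_0u$ for large $n$.\\

A scheme with memory, or one based on another flow, could avoid this example. The next theorem shows that no scheme avoids the logarithm.

\begin{Thm}\label{thm:butterfly}
Let $k\ge1$ be an integer and let $0\le\rho<1+k/2$. There are a network with $(3k+1)2^k$ links and a value of $\alpha$ such that, for all $4^k\le q\le\infty$ and $1\le r\le\infty$, no scheme achieves the rate $\rho$.
\end{Thm}

\begin{proof}
We use a butterfly. For $0\le i\le k$ and $a\in\{0,1\}^k$ there is a link $(i,a)$ of capacity $2$, called a {\em hub}. The hubs $(0,a)$ start at $s$, the hubs $(k,a)$ end at $t$, and all other endpoints of hubs are distinct. For $1\le i\le k$, two {\em connectors} of capacity $1$ lead from the head of $(i-1,a)$ to the tails of $(i,a)$ and $(i,a')$, where $a'$ is $a$ with its $i$th bit flipped. The capacities $c$ form a flow of value $F=2^{k+1}$.

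There are $4^k$ routes, so any scheme has a route $P$ with $\mu(P)\ge4^{-k}$. MAL can therefore send $u=2$ units along $P$. If $C(x,y)=0$, then $y$ obeys the capacities and avoids the hubs of $P$. So $c-y$ is a non-negative flow in an acyclic network, and it decomposes into routes. It has $2$ units on the last hub of $P$, and one unit on each of the $k$ connectors that branch off $P$.

A route that branches off $P$ at step $i$ differs from $P$ in the $i$th bit from then on, and meets no later hub of $P$. Hence no route contains two of these $k+1$ links, and $c-y$ has value at least $k+2$. Thus $|y|\le F-(1+k/2)u$, and we conclude as in Section \ref{sec:prelim}.
\end{proof}

\section{Bounding the Cost of Malice}\label{sec:com}
We now turn to latencies of degree $d$. The total cost of a flow lies between $\Phi$ and $(d+1)\Phi$. Comparing $F_N(\tau)$ with $\tau F_S(1)$ therefore gives
\begin{equation}\label{eq:poly}
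L(\tau)\ \le\ (d+1)\,\tau^d\,\OPT\qquad\mbox{for }\tau\ge1.
\end{equation}
So Theorem \ref{thm:main} yields $\CoM\le(d+1)(1+\alpha\ln q)^d$. By starting from the optimal flow we can save one power of $\ln q$. The resulting scheme does not depend on $\alpha$ or $q$.

\begin{Thm}\label{thm:upper}
Let the latencies have degree $d$, and let $1\le q<\infty$ and $r\ge2$. Under the memoryless scheme of $f=F_S(1)$,
$$\CoM\ \le\ 4^d\Big(1+d\,\alpha^d(1+\ln q)^{d-1}\Big).$$
\end{Thm}

\begin{proof}
All routes in the support of $f$ have the same marginal latency, which equals $\sum_ef_el_e^*(f_e)\le(d+1)\OPT$. MAL's flow $x$ uses only such routes, so
\begin{equation}\label{eq:budget}
\sum_ex_e\,l_e(f_e)\ \le\ \alpha(d+1)\,\OPT.
\end{equation}
Let $A=2\alpha(1+\ln q)$ and $B=\{e:x_e>Af_e\}$. By Lemma \ref{lem:tail}, the walk uses $B$ with probability
$$h(s)=\sum_{e\in B}w_ef_e\ \le\ \frac1A\sum_{e\in B}w_ex_e\ \le\ \frac12.$$
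SOC draws until her route avoids $B$. This needs at most $2$ draws, so $y_e\le2(1-\alpha)f_e$. On each link that she uses we have $x_e/f_e\le A$, and hence
$$l_e(x_e+y_e)\ \le\ \Big(2+\frac{x_e}{f_e}\Big)^dl_e(f_e)\ \le\ 2^{d-1}\Big(2^d+A^{d-1}\frac{x_e}{f_e}\Big)l_e(f_e).$$
Multiplying by $y_e$, summing, and using \eqref{eq:budget}, we get
$$C(x,y)\ \le\ 2^d\big(2^d+(d+1)\alpha A^{d-1}\big)(1-\alpha)\,\OPT.$$
Since $d+1\le2d$, the theorem follows.
\end{proof}

The attack of Theorem \ref{thm:butterfly} destroys only a small fraction of the capacity, so it says little about the cost of malice. For that we need a network in which routes that spread well over the connectors must meet many different routes at the hubs.

Fix integers $2\le K\le D$, and let $N=100D$ and $M=D^{15}$. The network has $N$ layers of hubs $(i,a)$, where $i\in[N]$ and $a\in[M]$. As before, hubs are links, the first layer starts at $s$, and the last ends at $t$. For each $i<N$ and $j\in[K]$ we take a permutation $\pi_{ij}$ of $[M]$. For each $a$, a connector $(i,j,a)$ leads from the hub $(i,a)$ to the hub $(i+1,\pi_{ij}(a))$.

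Let $\cM$ be a non-empty set of routes. We choose {\em landmarks} from $\cM$ greedily. As long as some route of $\cM$ has more than $N/4$ hubs without an owner, we make it a landmark and let it {\em own} those hubs. This produces at most $4M$ landmarks. We call a route of $\cM$ {\em narrow} if its hubs have at most $D$ distinct owners.

\begin{Lem}\label{lem:narrow}
The permutations can be chosen so that the following holds for every $\cM$ and every greedy choice of landmarks. There is a set $Z$ of at most $25MN$ connectors such that every narrow route has at least $N/4$ connectors in $Z$.
\end{Lem}

\begin{proof}
Call a connector {\em inner} if the hubs at both of its ends have owners. A route of $\cM$ has at most $N/4$ hubs without an owner, so it has at least $N/2-1$ inner connectors. Start with $Z=\emptyset$. In each round, find a narrow route with at least $N/4$ inner connectors outside $Z$, and add exactly $N/4$ of them to $Z$. When this stops, every narrow route has at least $N/4$ connectors in $Z$. So it suffices to find permutations for which the process can never last $R=100M$ rounds.

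Choose the permutations independently and uniformly. The first $R$ rounds of a run are described by the following record.
\begin{itemize}
\item The hub sequences of the landmarks, padded to a list of $4M$ elements of $[M]^N$.
\item For each round, a list of $D$ landmarks that includes all owners along that round's route.
\item For each round and each layer, the position in this list of the owner of the route's hub. The position is arbitrary if there is no owner.
\item For each round and each $i<N$, the index $j$ of the connector added after layer $i$, or $0$ if none is added.
\end{itemize}
There are at most $M^{4MN}(4M)^{DR}\big(D(K+1)\big)^{NR}$ possible records.

A record determines the hubs at both ends of every added connector, without reference to the permutations. So the record of a run prescribes $\pi_{ij}(a)$ for $NR/4$ distinct triples $(i,j,a)$. A random permutation takes prescribed values at $k$ given points with probability at most $(M-k)!/M!\le(M!)^{-k/M}\le(\mathrm{e}/M)^k$. By the union bound, the probability that some run lasts $R$ rounds is at most the $NR$th power of
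$$M^{1/25}\,(4M)^{1/100}\,D(K+1)\,(\mathrm{e}/M)^{1/4}\ \le\ 1.31\cdot\tfrac32D^2\cdot M^{-1/5}\ <\ \frac2D\ \le\ 1.$$
Hence suitable permutations exist.
\end{proof}

Fix such permutations. Give each hub the latency $(Mz)^d$ and each connector the latency $(KMz)^d$, and call the resulting network $G(K,D)$. Under the uniform unit flow every link has latency $1$, so $\OPT\le2N$.

\begin{Lem}\label{lem:attack}
Let $\alpha\le1/2$. Let $\cM$ be a non-empty set of routes in $G(K,D)$, and let $\nu$ be a measure on $\cM$ of total mass at most $1$. There are a flow $x$ of value $\alpha$ on $\cM$ and a set $\cX\subseteq\cM$ with $\nu(\cX)\le2\exp(-D/(8K))$ that have the following property. If $y$ has value $1-\alpha$ and at least half of it uses $\cM\setminus\cX$, then
$$C(x,y)\ \ge\ \frac{\alpha^dK^{d-1}}{1600\cdot800^d}\,(1-\alpha)\,\OPT.$$
\end{Lem}

\begin{proof}
Select each landmark independently with probability $1/K$. Let $\cX$ consist of the routes of $\cM$ that are not narrow and have fewer than $D/(2K)$ selected owners. By the Chernoff bound, a given route lies in $\cX$ with probability at most $\exp(-D/(8K))$. By Markov's inequality, the bound on $\nu(\cX)$ fails with probability at most $1/2$, and more than $12M/K$ landmarks are selected with probability at most $1/3$. Fix an outcome in which neither happens.

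MAL splits his flow evenly among the selected landmarks, or plays any route of $\cM$ if none is selected. Each hub of a selected landmark then has latency at least $(\alpha K/12)^d$.

Suppose that SOC sends at least $(1-\alpha)/4$ along routes of $\cM\setminus\cX$ that are not narrow. Each of these has at least $D/(2K)$ such hubs, so
$$C(x,y)\ \ge\ \frac{1-\alpha}4\cdot\frac D{2K}\Big(\frac{\alpha K}{12}\Big)^d\ =\ \frac{\alpha^dK^{d-1}}{1600\cdot12^d}\,(1-\alpha)\,2N.$$
Otherwise she sends at least $(1-\alpha)/4\ge1/8$ along narrow routes. Lemma \ref{lem:narrow} then gives $\sum_{e\in Z}y_e\ge N/32$, and by convexity
$$C(x,y)\ \ge\ (KM)^d\sum_{e\in Z}y_e^{d+1}\ \ge\ (KM)^d\,\frac{(N/32)^{d+1}}{(25MN)^d}\ =\ \frac{K^d}{64\cdot800^d}\,2N.$$
In both cases the claim follows from $\OPT\le2N$.
\end{proof}

\begin{Thm}\label{thm:lower}
Fix $d>1$ and let $\alpha\le1/2$.
\begin{enumerate}
\item[(i)] Fix $1\le r<\infty$. For every sufficiently large finite $q$ there is a network with latencies of degree $d$ in which every scheme has
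$$\CoM=\Omega_{d,r}\Big(\alpha^d\Big(\frac{\log q}{\log\log q}\Big)^{d-1}\Big).$$
\item[(ii)] Let $q=r=\infty$. There are an absolute constant $c>0$ and arbitrarily large networks with latencies of degree $d$ in which every menu of at most $\exp(c\,m^{1/33})$ routes has $\CoM=\Omega_d(\alpha^dm^{(d-1)/33})$.
\end{enumerate}
\end{Thm}

\begin{proof}
(i) Use $G(K,D)$ with $D=\lceil8K\ln(8r)\rceil$, and take the largest $K$ with $4rMK^N\le q$. Since $\ln(4rMK^N)=O_r(K\log K)$, we have $K=\Omega_r(\log q/\log\log q)$.

Given a scheme $\mu$, apply Lemma \ref{lem:attack} to $\cM=\{P:\mu(P)\ge1/q\}$ and to the restriction $\nu$ of $\mu$. There are fewer than $MK^N$ routes, so those outside $\cM$ have total probability at most $1/(4r)$. In particular $\cM$ is not empty. Every flow on $\cM$ needs at most $q$ draws, so MAL can play $x$. We also have $\mu(\cX)\le1/(4r)$. Thus with $r$ draws SOC can send at most half of her flow outside $\cM\setminus\cX$, and the lemma gives the bound.

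(ii) Use $G(K,K^2)$, which has $m=\Theta(K^{33})$ links. Let $\cM$ be a menu of fewer than $\frac12\exp(K/8)$ routes, and let $\nu$ be uniform on it. Then $\nu(\cX)<1/|\cM|$, so $\cX$ is empty and the lemma applies to every $y$.
\end{proof}

\section{Malice with Unlimited Draws}\label{sec:menus}
In this section $q=r=\infty$, so both players choose freely from a menu. By Theorem \ref{thm:butterfly}, the rate of the best menu can be $\Omega(\log m)$. In planar networks it is bounded, because the routes can be arranged around a circle.

\begin{Lem}\label{lem:arcs}
Let $g$ be an acyclic flow of value $\tau>0$ with planar support, and let $\T=\mathbb{R}/\tau\mathbb{Z}$. One can assign a route $P_\theta$ to each $\theta\in\T$, using at most $m$ distinct routes, so that for each link $e$ the set $I_e=\{\theta:e\in P_\theta\}$ is an arc of length $g_e$. For links outside the support, $I_e$ is empty.
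\end{Lem}

\begin{proof}
Draw the support in the plane. Modulo $\tau$, the flow $g$ is conserved at every vertex, including $s$ and $t$. By planar duality there is a map $p$ from the faces to $\T$ which increases by $g_e$ when we cross $e$ from left to right. Let $I_e$ be the half-open arc of length $g_e\le\tau$ that starts at the value of $p$ on the left of $e$.

Go once around a vertex $v$, crossing its outgoing links from left to right and its incoming links from right to left. The arcs of the outgoing links, traversed forwards, and those of the incoming links, traversed backwards, form a closed walk on $\T$. Its signed length is the net outflow at $v$. So its winding number is $1$ at $s$, $-1$ at $t$, and $0$ elsewhere.

For any $\theta$, this winding number is the number of outgoing arcs containing $\theta$ minus the number of incoming arcs containing $\theta$. Hence $\{e:\theta\in I_e\}$ is an integral flow of value $1$. As the support is acyclic, it is a single route $P_\theta$. This route changes only at values of $p$, and by Euler's formula there are at most $m$ faces.
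\end{proof}

\begin{Thm}\label{thm:planar}
Every planar single-commodity network with continuous non-decreasing latencies has, for each $\alpha$, a menu of at most $m$ routes with
$$\MS\ \le\ (1-\alpha)\,L(1+\alpha).$$
That is, the menu achieves the rate $2$. If the latencies have degree $d$, it has $\CoM\le(d+1)(1+\alpha)^d$.
\end{Thm}

\begin{proof}
Let $\tau=1+\alpha$ and $g=F_N(\tau)$, and take the routes of Lemma \ref{lem:arcs} as the menu. Let $x$ be MAL's flow. For each route $P$ that he uses, pick a point $\theta(P)\in\T$ to which $P$ is assigned.

We remove a set $U$ from the circle, treating these routes one at a time. Starting at $\theta(P)$, move clockwise and remove the points passed, until the newly removed points have measure $x(P)$. Then do the same counterclockwise from $\theta(P)$. Since $2\alpha<\tau$, this can be completed, and $U$ has measure $2\alpha$. SOC spreads her flow with density $1$ over the routes $P_\theta$ with $\theta\notin U$. This flow has value $\tau-2\alpha=1-\alpha$, and $y_e=|I_e\setminus U|$.

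Suppose that $y_e>0$, and pick $\theta\in I_e\setminus U$. If MAL uses a route $P$ through $e$, then $\theta(P)\in I_e$, and a sub-arc of $I_e$ leads from $\theta(P)$ to $\theta$. The removal from $\theta(P)$ in that direction stopped before $\theta$. So it newly removed a subset of $I_e$ of measure $x(P)$. These subsets are disjoint for different $P$, and therefore $|I_e\cap U|\ge x_e$.

Thus $x_e+y_e\le g_e$ on every link that SOC uses, and each of her routes has latency at most $L(\tau)$. The last assertion follows from \eqref{eq:poly}.
\end{proof}

\noindent
{\bf Remark:} No smaller rate is possible in all planar networks, with menus of any size. Take integers $u\ge2$ and $n\ge2u^2+2u$. For $1\le i\le u$, cut the interval $[0,n]$ at the integers congruent to $i$ modulo $u$. Make each piece a link of layer $i$, with capacity equal to its length. Join pieces of consecutive layers by a link of zero latency if their interiors meet. Layer $1$ starts at $s$ and layer $u$ ends at $t$. This network is planar and admits a flow of value $n$.

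Routes that use a piece containing $0$ or $n$ can carry at most $2u^2$ units in total. Suppose that the menu has some other route. Then MAL saturates its pieces with $u$ units. These pieces have length $u$ and $u$ distinct integer left ends, so together they span an interval $[a,b]$ with $b-a\ge2u-1$. A route that avoids them stays on one side of them throughout. Such routes carry at most $a$ units on the left and $n-b$ units on the right. So with any menu SOC has room for at most $n-(2u-1)$ units, which rules out every rate below $2-1/u$.\\

The easiest menus to enforce are those obtained by {\em closing links}, that is, by allowing all routes of a subnetwork. For linear latencies this restores the bound of \cite{CKS} in every network, by their own argument with the strategy SCALE. For any higher degree it fails, even in the planar networks to which Theorem \ref{thm:planar} applies.

\begin{Thm}\label{thm:close}
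(i) If $l_e(z)=a_ez+b_e$ for all $e$, then closing the links outside the support of $F_S(1)$ gives $\CoM\le1+\alpha/2$.

(ii) For every $d>1$ there are $\gamma>0$ and arbitrarily large planar networks with latencies of degree $d$ in which closing any set of links that leaves a route gives $\CoM\ge\alpha^dm^\gamma$.
\end{Thm}

\begin{proof}
(i) Let $f=F_S(1)$, $A=\sum_ea_ef_e^2$ and $B=\sum_eb_ef_e$, so that $\OPT=A+B$. Every remaining route $P$ has marginal latency $\sum_{e\in P}(2a_ef_e+b_e)=2A+B$. Hence $\sum_ea_ef_ex_e\le\alpha(A+B/2)$. If SOC plays $(1-\alpha)f$, she pays
$$(1-\alpha)\Big((1-\alpha)A+B+\sum_ea_ef_ex_e\Big)\ \le\ (1-\alpha)\Big(\OPT+\frac{\alpha B}2\Big).$$

(ii) For $\beta>1$ put
$$R=2\Big(\frac\beta{1+\beta}\Big)^d,\qquad S=\min\Big\{1,\frac{1+\beta^d}{2^d}\Big\}.$$
Two applications of the AM-GM inequality give $(1+\beta^d)/2^d>2\beta^{d/2}/2^d>R$. Also $R\to2^{1-d}<1$ as $\beta\to1$. So we may fix $\beta$ with $S>R$.

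Let $G_0$ be a single link of latency $z^d$. To build $G_j$, take the Braess network with links $sv$, $vt$, $sw$, $wt$ and $vw$, and give $vw$ zero latency. Replace $sv$ and $wt$ by copies of $G_{j-1}$. Replace $sw$ and $vt$ by copies of $G_{j-1}$ with all latencies multiplied by $\beta^d$. The network $G_j$ is planar and has at most $5^j$ links. Sending $\beta/(1+\beta)$ through each of $sv,wt$ and $1/(1+\beta)$ through each of $sw,vt$ shows, by induction, that $\OPT\le R^j$.

We claim that every subnetwork of $G_j$ containing a route has a unit flow under which all its routes have latency at least $S^j$. This is clear for $j=0$. For $j\ge1$, we use a multiple of the flow given by induction inside each copy that can still be traversed. If $s$-$v$-$w$-$t$ can be traversed, send the whole unit that way. Every route passes through $sv$ or $wt$, and so has latency at least $S^{j-1}\ge S^j$. Otherwise only $s$-$v$-$t$ and $s$-$w$-$t$ can remain. Send at least $1/2$ through each that does. This gives latency at least $(1+\beta^d)2^{-d}S^{j-1}\ge S^j$, and the claim is proved.

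MAL plays $\alpha$ times this flow, so $\CoM\ge\alpha^d(S/R)^j$. We take $\gamma=\log_5(S/R)$.
\end{proof}

\section{Malice in General Congestion Games}\label{sec:general}
Schemes and rates make sense in any symmetric congestion game, with sets of resources in place of routes. The rate $q$ is always achievable. Let $\tau=1-\alpha+q\alpha$, let $\tau\mu$ be a Nash flow, and let SOC play $(1-\alpha)\mu$. Then $x+y\le\tau\mu$.

In general, nothing much better is possible. Take $n\ge2$ strategies, and for each pair of them a resource of capacity $2$ that belongs to just those two. The capacities admit a flow of value $n$. Any scheme gives some strategy probability at least $1/n$. With $q=n$ draws, MAL can put $2$ units on that strategy and thereby block all $n$ strategies. So no rate below $q/2$ can be guaranteed. The worst-case rate is therefore $\Theta(q)$ for symmetric congestion games, as against $\Theta(\log q)$ for single-commodity networks.

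We leave two questions open. First, Theorems \ref{thm:upper} and \ref{thm:lower}(i) differ by a power of $\log\log q$, and the latter assumes that SOC has a bounded number of draws. Second, we do not know how good the best menu is in a non-planar network. Theorem \ref{thm:butterfly} leaves room for a rate polylogarithmic in $m$. By \eqref{eq:poly} and Theorems \ref{thm:lower}(ii) and \ref{thm:close}(ii), menus that achieve such a rate would in general need $\exp(m^{\Omega(1)})$ routes, and could not be obtained by closing links.

\end{document}
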